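# A SHORT PROOF OF THE ORACLE INEQUALITIES FOR THE KERNEL ESTIMATOR OF A RECURRENT EVENT INTENSITY

Claude

*Autonomous unpublished manuscript*

*Abstract:* Bouaziz, Comte, and Guilloux (2013) estimated the intensity of a censored recurrent event process by a kernel method with a Goldenshluger-Lepski bandwidth, and obtained oracle inequalities for the MSE and the MISE. We derive both inequalities from one deviation bound. The proof uses neither Talagrand's inequality nor an existing concentration theorem for the Kaplan-Meier estimator. It also removes two summability conditions on the bandwidths and reduces the remainder term to order $\log(n)/n$.

*Key words and phrases:* Bandwidth selection, censoring, intensity, kernel estimator, oracle inequality, recurrent event process.

## 1. Introduction

A patient may relapse several times before dying, and may leave a study before that history is complete. The mean number of relapses per unit of time is the intensity, or rate function, of the recurrent event process. Kernel smoothing estimates this function without a parametric model, but requires a bandwidth suited to its unknown regularity.

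Goldenshluger and Lepski (2011) selected the bandwidth of a density estimator by comparing estimators smoothed once and twice. Bouaziz, Comte, and Guilloux (2013), hereafter BCG, brought this rule to recurrent events with censoring and death. Their main result is a pair of oracle inequalities, Theorems 2 and 3 of that paper. Each is proved by splitting the criterion into five terms, which are then treated separately. Bernstein's inequality serves for the pointwise risk and Talagrand's for the integrated risk. Censoring is handled by a series of lemmas resting on the theorem of Bitouzé, Laurent, and Massart (1999).

Breuil and Kaakaï (2025) followed a similar strategy for hazard rates and associated kernels. For uncensored density estimation, Lacour and Massart (2016) gave a concise analysis of a variant of the rule without double smoothing. They argued on one event of high probability, as we do, and relied on a version of Talagrand's inequality.

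Here we prove the two theorems of BCG together. Both losses are Hilbert norms. Moreover, the stochastic terms only involve the size of a kernel in $\mathbb L_1$, $\mathbb L_2$ and $\mathbb L_\infty$, and these sizes are controlled under convolution and under taking absolute values. One deviation bound therefore covers the estimators, their twice smoothed versions, and the error due to estimating the censoring distribution. The oracle inequalities then follow from the triangle inequality. The only probabilistic result that we quote is the classical Dvoretzky-Kiefer-Wolfowitz inequality.

Several ingredients have earlier sources. The comparison step (7.4) is due to Goldenshluger and Lepski (2011), and the pseudo-estimator and the moment calculations of Section 3.2 come from BCG. Lemma 1 uses the Duhamel equation (Gill and Johansen (1990)), and bounds of its order go back to Földes and Rejtő (1981). Lemma 2 is an inequality of a known type; see Janz (2026) for martingale versions. Our short proof of it combines smoothing of the norm, in the manner of Pinelis (1994), with the reduction to a scalar martingale of Rakhlin and Sridharan (2015).

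Section 2 gives the model. The deviation bound is obtained in Section 3, and the oracle inequalities are stated in Section 4. Section 5 shows that two conditions left implicit in the statements of BCG cannot be omitted, and Section 6 concludes. The remaining proofs are in Section 7 and the probability inequalities in Section 8.

## 2. Notation and Assumptions

### 2.1. Notation

We write $\|f\|_q$ for the $\mathbb L_q(\mathbb R)$ norm, $\|f\|=\|f\|_2$, and $\|f\|_{\infty,\tau}=\sup_{[0,\tau]}|f|$. We set $f_h=f(\cdot/h)/h$ and $f_-(s)=f(s-)$. The convolution of $f$ with a measure $\nu$ is $f*\nu(t)=\int f(t-s)\,\nu(ds)$. Throughout, $n\ge2$ and $\varepsilon_n=\sqrt{\log(n)/n}$.

### 2.2. Process assumptions

Let $N^*$ count the recurrent events, which stop at the terminal time $D$, and let $C$ be the censoring time. The data are $n$ independent copies $(T_i,\delta_i,N_i)$ of
$$T=D\wedge C,\qquad \delta=\mathbf 1\{D\le C\},\qquad N(\cdot)=N^*(\cdot\wedge C).$$
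The intensity $\lambda$ is defined by $\mathbb E[N^*(t)]=\int_0^t\lambda(s)ds$. Let $F$ and $G$ be the distribution functions of $D$ and $C$, and put $g=1-G$. They may have atoms.

**Assumption 1.** $C$ is independent of $N^*$ and $D$, and $\mathbb P[D=C]=0$.

**Assumption 2.** For some positive $\tau,c_F,c_G,c_\tau$, we have $1-F\ge c_F$ and $g\ge c_G$ on $[0,\tau]$, $N(\tau)\le c_\tau$ almost surely, and $\|\lambda\|_{\infty,\tau}<\infty$.

We set $\Lambda(\tau)=\int_0^\tau\lambda(s)ds/g(s-)$, and leave aside the trivial case $\Lambda(\tau)=0$.

### 2.3. Kernel and functional assumptions

Let $\mathcal H_n\subset[1/n,1)$ be a set of at most $n$ bandwidths, with largest element $\bar h$.

**Assumption 3.** For some $\beta,L>0$ and $l=\lfloor\beta\rfloor$, the derivative $\lambda^{(l)}$ exists and
$$|\lambda^{(l)}(t+z)-\lambda^{(l)}(t)|\le L|z|^{\beta-l}\qquad\text{for } h\in\mathcal H_n,\ |z|\le h,\ t\in[h,\tau-h].$$

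**Assumption 4.** The kernel $K$ is bounded and vanishes outside $[-1,1]$. It satisfies $\int K=1$ and $\int u^jK(u)du=0$ for $1\le j\le l$.

We put $c_1=(L/l!)\int|u|^\beta|K(u)|du$. Assumptions 1 to 4 are in force from now on.

## 3. Deviation Bounds for $\hat\lambda_h$

### 3.1. Kernel estimator

Following BCG, we estimate $g$ by the modified Kaplan-Meier estimator of Lo, Mack, and Wang (1989),
$$\hat g(t)=1-\hat G(t)=\prod_{i:\,T_{(i)}\le t}\Big(1-\frac1{n-i+2}\Big)^{1-\delta_{(i)}}\ \ge\ \frac1{n+1},$$
where the $T_{(i)}$ are the ordered times and the $\delta_{(i)}$ their indicators. The kernel estimators are
$$\hat\lambda_h(t)=\frac1n\sum_{i=1}^n\int K_h(t-s)\frac{dN_i(s)}{\hat g(s-)},\qquad \hat\lambda_{h,h'}=K_{h'}*\hat\lambda_h=\hat\lambda_{h',h}. \tag{3.1}$$
Define three measures on $[0,\tau]$ by
$$\hat\mu(ds)=\frac1n\sum_{i=1}^n\frac{dN_i(s)}{\hat g(s-)},\qquad \tilde\mu(ds)=\frac1n\sum_{i=1}^n\frac{dN_i(s)}{g(s-)},\qquad \mu(ds)=\lambda(s)ds.$$
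By independence, $\mathbb E[dN(s)]=g(s-)\lambda(s)ds$, so $\tilde\mu$ has mean $\mu$.

We treat two settings at once. Each consists of a set $I\subset[0,\tau]$, a loss $\|\cdot\|_I$ and a penalty $V$.

**(P) Pointwise setting.** Here $I=\{t_0\}$, $\|f\|_I=|f(t_0)|$, and
$$V(h)=\kappa_0\frac{c_\tau\|\lambda\|_{\infty,\tau}\|K\|^2\log(n)}{nhc_G}.$$
We suppose that $nh\ge\kappa_1\log(n)$ for all $h\in\mathcal H_n$, and that
$$\kappa_0\ge80,\qquad \kappa_0\kappa_1\ge\frac{1280\,c_\tau\|K\|_\infty^2}{c_G\|\lambda\|_{\infty,\tau}\|K\|^2}. \tag{3.2}$$

**(G) Global setting.** Here $I$ is an interval, $\|f\|_I^2=\int_If^2$, and
$$V(h)=\kappa\frac{c_\tau\Lambda(\tau)\|K\|^2}{nh},\qquad \kappa\ge16 .$$

The symbols $M$, $M_0$ and $n_0$ denote constants depending only on $K,c_\tau,c_F,c_G,\|\lambda\|_{\infty,\tau}$ and, in setting (G), on $\Lambda(\tau)$. The values of $M$ and $n_0$ may increase from one occurrence to the next.

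For $h\in\mathcal H_n$, let $\mathcal K(h)$ be the class of Borel functions $J$ such that
$$\|J\|_1\le\|K\|_1,\qquad \|J\|^2\le\|K\|^2/h,\qquad \sup|J|\le\|K\|_\infty/h .$$
It contains $K_h$, and it contains $|J|$ whenever it contains $J$. By Young's inequality, it also contains $K_h*K_{h'}/\|K\|_1$ for every $h'$.

### 3.2. Study of the pseudo-estimator

**Proposition 1.** *In either setting, let $n\ge n_0$ and $J\in\mathcal K(h)$. With probability at least $1-n^{-4}$,*
$$\|J*(\tilde\mu-\mu)\|_I\le0.9\sqrt{V(h)}+M\varepsilon_n .$$

**Proof.** The function $J*\tilde\mu$ is the average of $n$ independent copies of
$$\xi=\int_{[0,\tau]}J(\cdot-s)\frac{dN(s)}{g(s-)}.$$
We regard $\xi$ as an element of $\mathbb R$ in (P) and of $\mathbb L_2(I)$ in (G). Its mean is $J*\mu$. Lemma 2 of Section 8, with $x=4\log(n)$, gives with the required probability
$$\|J*(\tilde\mu-\mu)\|_I\le3\sqrt{v/n}+4\sqrt w\,\varepsilon_n+8b\,\varepsilon_n^2, \tag{3.3}$$
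where $b$, $v$ and $w$ are bounds for $\|\xi\|_I$, $\mathbb E\|\xi\|_I^2$ and $\sup_{\|u\|_I\le1}\mathbb E\langle u,\xi\rangle^2$.

To find them, put $\gamma=c_\tau\|\lambda\|_{\infty,\tau}/c_G$. Since $N(\tau)\le c_\tau$, the Cauchy-Schwarz inequality gives, for bounded $f$,
$$\mathbb E\Big(\int_{[0,\tau]}f(s)\frac{dN(s)}{g(s-)}\Big)^2\le c_\tau\int_0^\tau f^2(s)\frac{\lambda(s)}{g(s-)}ds\le\gamma\|f\|^2. \tag{3.4}$$

In (P), we can thus take $v=w=\gamma\|K\|^2/h$ and $b=c_\tau\|K\|_\infty/(c_Gh)$. Then $w\varepsilon_n^2=V(h)/\kappa_0\le V(h)/80$, and
$$\frac{(8b\varepsilon_n^2)^2}{V(h)}=\frac{64\,c_\tau\|K\|_\infty^2}{\kappa_0c_G\|\lambda\|_{\infty,\tau}\|K\|^2}\,\frac{\log(n)}{nh}\le\frac4{80}.$$
For $n\ge10$, the right side of (3.3) is therefore at most $(2+4+2)\sqrt{V(h)/80}\le0.9\sqrt{V(h)}$.

In (G), apply the first inequality of (3.4) to $f=J(t-\cdot)$ and integrate over $t$. Then apply (3.4) to $f(s)=\int_Iu(t)J(t-s)dt$, for which $\|f\|\le\|K\|_1\|u\|_I$. We can thus take
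$$v=\frac{c_\tau\Lambda(\tau)\|K\|^2}{h},\qquad w=\gamma\|K\|_1^2,\qquad b=\frac{c_\tau\|K\|}{c_G\sqrt h}.$$
The first term of (3.3) is at most $0.75\sqrt{V(h)}$, and the second is at most $M\varepsilon_n$. The third is at most $M\sqrt{V(h)}\log(n)/\sqrt n$, hence at most $0.15\sqrt{V(h)}$ for $n\ge n_0$. ∎

### 3.3. Study of the estimator $\hat\lambda_h$

Let $\rho_n=14\varepsilon_n/(c_Fc_G^2)$, and take $n_0$ so large that $\rho_n\le1/18$ for $n\ge n_0$. The following lemma is proved in Section 7.

**Lemma 1.** *For $n\ge n_0$, there is an event $\Omega_0$ of probability at least $1-4n^{-8}$ on which $\|g_-/\hat g_--1\|_{\infty,\tau}\le\rho_n$.*

**Proposition 2.** *In either setting, let $n\ge n_0$ and $J\in\mathcal K(h)$. There is an event $\Omega_J$ of probability at least $1-2n^{-4}$ such that, on $\Omega_0\cap\Omega_J$,*
$$\|J*(\hat\mu-\mu)\|_I\le0.95\sqrt{V(h)}+M_0\varepsilon_n .$$

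**Proof.** Let $\Omega_J$ be the event on which Proposition 1 holds for both $J$ and $|J|$. On $\Omega_0$ we have $|J*(\hat\mu-\tilde\mu)|\le\rho_n\,|J|*\tilde\mu$ at every point, so
$$\|J*(\hat\mu-\mu)\|_I\le\|J*(\tilde\mu-\mu)\|_I+\rho_n\big\||J|*(\tilde\mu-\mu)\big\|_I+\rho_n\big\||J|*\mu\big\|_I .$$
The last norm is at most $\|K\|_1\|\lambda\|_{\infty,\tau}$ in (P). In (G) it is at most $\|K\|_1(\|\lambda\|_{\infty,\tau}\Lambda(\tau))^{1/2}$, by Young's inequality. Since $0.9(1+\rho_n)\le0.95$ and $\rho_n\le M\varepsilon_n$, the result follows. ∎

## 4. Adaptive Estimation of $\lambda$

In both settings the selection rule is
$$A(h)=\max_{h'\in\mathcal H_n}\big\{\|\hat\lambda_{h'}-\hat\lambda_{h,h'}\|_I^2-V(h')\big\}_+,\qquad \hat h=\operatorname*{argmin}_{h\in\mathcal H_n}\{A(h)+V(h)\}, \tag{4.1}$$
with ties broken by any fixed rule.

BCG adopt the convention that an estimator is considered only at points whose smoothing window lies in $[0,\tau]$. The window of $\hat\lambda_{h,h'}$ has half-width $h+h'$, so for the estimators in $A(h)$ this convention reads
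$$I\subset[h+\bar h,\ \tau-h-\bar h]. \tag{4.2}$$

### 4.1. Pointwise bandwidth selection

**Theorem 1.** *In setting (P), for every $h\in\mathcal H_n$ satisfying (4.2),*
$$\mathbb E\big[(\hat\lambda_{\hat h}(t_0)-\lambda(t_0))^2\big]\le c\big(c_1^2h^{2\beta}+V(h)\big)+c'\frac{\log(n)}n,$$
*where $c=1083\|K\|_1^2$ and $c'$ depends only on $K,c_\tau,c_F,c_G$ and $\|\lambda\|_{\infty,\tau}$.*

**Remark 1.** This gives Theorem 2 of BCG. That theorem assumes in addition that $\sum_{h\in\mathcal H_n}(nh)^{-1}\lesssim\log^a(n)$, and has remainder $\log^{1+a}(n)/n$. Conditions (3.2) are exactly those imposed in its proof, and for any $\kappa_1>0$ they hold once $\kappa_0$ is large enough.

### 4.2. Global bandwidth selection

**Theorem 2.** *In setting (G), for every $h\in\mathcal H_n$ satisfying (4.2),*
$$\int_I\mathbb E\big[(\hat\lambda_{\hat h}(t)-\lambda(t))^2\big]dt\le c\big(\tau c_1^2h^{2\beta}+V(h)\big)+c'\frac{\log(n)}n,$$
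*where $c=1083\|K\|_1^2$ and $c'$ depends only on $K,c_\tau,c_F,c_G,\|\lambda\|_{\infty,\tau}$ and $\Lambda(\tau)$.*

**Remark 2.** With $I=[1,\tau-1]$ this gives Theorem 3 of BCG, including their choice $\kappa=40$. Condition (4.2) then holds for all $h$ as soon as $\bar h\le1/2$. This covers their grids $\{1/j\}$ and $\{2^{-j}\}$, given their assumption $h<1$. Neither the summability condition of Remark 1 nor their condition on $\sum_he^{-b/h}$ is needed.

**Remark 3.** BCG list fewer parameters in their constants, but their proofs involve all those named here. The factor $\|K\|_1^2$, which is one for a non-negative kernel, comes from their terms $T_{0,5}$ and $T_5$. The constant $c_F$ enters through their Lemma 2, and $\|\lambda\|_{\infty,\tau}$ enters the global bound through their quantity $W$. Their bias calculation also requires the absolute value that we have placed on $K$ in $c_1$.

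## 5. Two Examples

The statements of BCG do not display (4.2), and they formally allow $\kappa_1=0$. The following examples show that their bounds fail without these restrictions. They are not used in the proofs.

Take $\tau=4$, $D=6$ and $C=7$, with one event per subject, uniform on $[0,6]$. Let $K=\frac12\mathbf 1_{[-1,1]}$ and $\beta=1/2$. Then $\hat g=1$, $\lambda=1/6$ on $[0,6]$, and Assumption 3 holds for every $L>0$. Letting $L\to0$ in an oracle inequality at a fixed $h$ would give a risk of order $1/n$, up to logarithms.

**Example 1 (the boundary).** Let $\mathcal H_n=\{n^{-1/2},3/4\}$, and let $I=\{1\}$ or $I=[1,3]$, so that (4.2) fails at $h=3/4$. On $[1,3/2)$ we have $\mathbb E\hat\lambda_{3/4,3/4}<1/6=\mathbb E\hat\lambda_{3/4}$. Hence $A(3/4)$ stays away from zero in probability.

For $h=n^{-1/2}\le1/4$, all estimators in $A(h)$ are unbiased on $I$ and their variances tend to zero. Hence $A(h)+V(h)\to0$ in probability, and $\mathbb P[\hat h=n^{-1/2}]\to1$. By the central limit theorem and Fatou's lemma, the risk is at least of order $n^{-1/2}$.

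**Example 2 (very small bandwidths).** Let $t_0=2$, $\mathcal H_n=\{1/n,1/2\}$ and $j=\lceil\log^{2/3}(n)\rceil$. Suppose that exactly $j$ events fall within $2/n$ of $t_0$, and that all of these fall within $1/(nj)$ of it. This has probability at least $e^{-1}(3j^2)^{-j}=n^{-o(1)}$.

Then $\hat\lambda_{1/n}(t_0)=j/2$ and $|\hat\lambda_{1/n,1/n}(t_0)-j/2|\le1/4$, while every estimator involving the bandwidth $1/2$ lies in $[0,1]$. Thus
$$A(1/n)+V(1/n)=O(\log n),\qquad A(1/2)\ge(j/2-1)^2-O(\log n).$$
For any fixed $\kappa_0$ and large $n$, the rule selects $1/n$ on this event. The risk is therefore at least $n^{-o(1)}$.

## 6. Concluding Remarks

The pointwise and global problems differ only in the three numbers $b,v,w$ of Proposition 1. Neither that proposition nor Lemma 1 uses the regularity of $\lambda$ or any spacing of the bandwidths.

Assumption 3 and condition (4.2) are needed only to keep the estimators within $[0,\tau]$ and to bound the bias. If the integrals in (3.1) are restricted to $[0,\tau]$, the proof below gives both theorems without them, for every $h\in\mathcal H_n$. The Hölder bias term is then replaced by $B^2(h)$, defined in (7.2).

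## 7. Proofs

### 7.1. Proof of Lemma 1

Let $Q$ be the measure $Q(E)=\mathbb P[T\in E,\delta=0]$, and let $\hat Q$ be its empirical version. Put
$$y(s)=\mathbb P[T\ge s],\qquad Y(s)=\#\{i:T_i\ge s\},\qquad \hat y=(Y+1)/n .$$
Assumption 1 gives $y\,dG=g_-\,dQ$. It also implies that, almost surely, no death coincides with a censoring in the sample. If $d$ subjects are censored at time $s$, their factors in $\hat g$ then telescope to $1-d/(Y(s)+1)$. Hence $\hat y\,d\hat G=\hat g_-\,d\hat Q$.

The product rule for Stieltjes integrals gives $d(\hat g/g)=-d\hat G/g+\hat g_-\,dG/(gg_-)$. Substituting the two identities, we get, for $t\le\tau$,
$$\frac{\hat g(t)}{g(t)}-1=\int_{[0,t]}\frac{\hat g_-}{gy}\,d(Q-\hat Q)+\int_{[0,t]}\frac{\hat y-y}{gy}\,d\hat G. \tag{7.1}$$

Apply (8.1) with $x=2\varepsilon_n$ to two samples: the $T_i$, and the variables equal to $T_i$ if $\delta_i=0$ and to $\tau+1$ otherwise. This gives an event $\Omega_0$, of probability at least $1-4n^{-8}$, on which
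$$|\hat y-y|\le2\varepsilon_n+1/n\le3\varepsilon_n,\qquad |(\hat Q-Q)(E)|\le4\varepsilon_n\ \text{ for all intervals }E\subset[0,\tau].$$

On $[0,\tau]$, the function $\phi=c_Fc_G^2/(gy)$ is non-decreasing and $\hat g_-$ is non-increasing, and both take values in $[0,1]$. Therefore
$$\hat g_-\phi=\int_0^1\!\!\int_0^1\mathbf 1\{\hat g_->\alpha,\ \phi>\alpha'\}\,d\alpha\,d\alpha'$$
is an average of indicators of intervals. Since $d\hat G$ has mass at most one, (7.1) is bounded in absolute value on $\Omega_0$ by $(4+3)\varepsilon_n/(c_Fc_G^2)=\rho_n/2$. As $\rho_n\le1$, it follows that $|g/\hat g-1|\le\rho_n$ on $[0,\tau]$. Taking left limits ends the proof. ∎

### 7.2. Proof of Theorems 1 and 2

Fix $h$ satisfying (4.2), and write $k=\|K\|_1\ge1$. On $I$, for every $h'\in\mathcal H_n$, we have $\hat\lambda_{h'}=K_{h'}*\hat\mu$ and $\hat\lambda_{h,h'}=K_h*K_{h'}*\hat\mu$.

*The bias.* Set
$$B(h)=\|\lambda-K_h*\mu\|_I\ \vee\ \max_{h'\in\mathcal H_n}k^{-1}\|K_{h'}*\mu-K_{h'}*K_h*\mu\|_I . \tag{7.2}$$
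For $t\in[h,\tau-h]$, Taylor's formula of order $l$ and the vanishing moments of $K$ give
$$|K_h*\mu(t)-\lambda(t)|=\Big|\int K(u)\{\lambda(t-uh)-\lambda(t)\}du\Big|\le c_1h^\beta .$$
By (4.2), every point within $\bar h$ of $I$ lies in $[h,\tau-h]$. Hence $B^2(h)\le c_1^2h^{2\beta}$ in (P), and $B^2(h)\le\tau c_1^2h^{2\beta}$ in (G).

*The main event.* Let $n\ge n_0$. Apply Proposition 2 to the functions
$$K_{h'}\in\mathcal K(h')\quad\text{and}\quad K_h*K_{h'}/k\in\mathcal K(h),\qquad h'\in\mathcal H_n .$$
There are at most $2n$ of them, so the intersection $\Omega_1$ of their events $\Omega_J$ has probability at least $1-4n^{-3}$. Put $Z=B(h)+\sqrt{V(h)}+M_0\varepsilon_n$.

On $\Omega_0\cap\Omega_1$ we have $\|\hat\lambda_h-\lambda\|_I\le Z$ and, for every $h'$,
$$
\begin{aligned}
\|\hat\lambda_{h'}-\hat\lambda_{h,h'}\|_I&\le\|K_{h'}*(\hat\mu-\mu)\|_I+\|K_h*K_{h'}*(\hat\mu-\mu)\|_I+kB(h)\\
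&\le0.95\sqrt{V(h')}+2kZ .
\end{aligned}
$$
By convexity, $(0.95p+q)^2\le0.95p^2+20q^2$. Therefore
$$A(h)\le80k^2Z^2. \tag{7.3}$$
The symmetry $\hat\lambda_{h,\hat h}=\hat\lambda_{\hat h,h}$ and the definition of $\hat h$ now give
$$
\begin{aligned}
\|\hat\lambda_{\hat h}-\hat\lambda_h\|_I^2&\le2\|\hat\lambda_{\hat h}-\hat\lambda_{h,\hat h}\|_I^2+2\|\hat\lambda_h-\hat\lambda_{\hat h,h}\|_I^2\\
&\le2\{A(h)+V(\hat h)\}+2\{A(\hat h)+V(h)\}\le4\{A(h)+V(h)\}.
\end{aligned}\tag{7.4}
$$
By (7.3), this is at most $(18kZ)^2$. Thus, on $\Omega_0\cap\Omega_1$,
$$\|\hat\lambda_{\hat h}-\lambda\|_I^2\le(19kZ)^2\le1083k^2\big\{B^2(h)+V(h)+M_0^2\varepsilon_n^2\big\}. \tag{7.5}$$

*The complementary event.* Every bandwidth is at least $1/n$, so for all $n$ and in both settings
$$\|\hat\lambda_{\hat h}-\lambda\|_I\le M\{1+n\,\hat\mu([0,\tau])\}.$$
The mass $\hat\mu([0,\tau])$ is always at most $(n+1)c_\tau$, and on $\Omega_0$ it is at most $2c_\tau/c_G$. The complement of $\Omega_0\cap\Omega_1$ therefore contributes at most
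$$Mn^4\,\mathbb P[\Omega_0^c]+Mn^2\,\mathbb P[\Omega_1^c]\le M/n$$
to the risk. Together with (7.5), this proves both theorems for $n\ge n_0$. For $2\le n<n_0$, the squared loss is at most $Mn_0^4$, and it suffices to enlarge $c'$. ∎

## 8. Technical Lemmas

We used the inequality of Dvoretzky, Kiefer, and Wolfowitz (1956), with the constant of Massart (1990). If $\Phi_n$ is the empirical distribution function of $n$ independent real variables with common distribution function $\Phi$, then for all $x>0$,
$$\mathbb P\big[\sup|\Phi_n-\Phi|>x\big]\le2e^{-2nx^2}. \tag{8.1}$$

It remains to prove the inequality behind (3.3).

**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be independent copies of a random element $\xi$ of a real separable Hilbert space. Suppose that $b,v,w>0$ satisfy $\|\xi\|\le b$ almost surely, $\mathbb E\|\xi\|^2\le v$, and $\mathbb E\langle u,\xi\rangle^2\le w$ whenever $\|u\|\le1$. For every $x>0$, with probability at least $1-e^{-x}$,*
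$$\Big\|\frac1n\sum_{i=1}^n\xi_i-\mathbb E\xi\Big\|\le3\sqrt{\frac vn}+2\sqrt{\frac{wx}n}+\frac{2bx}n .$$

**Proof.** The variables $X_i=\xi_i-\mathbb E\xi$ satisfy the same second moment bounds, and $\|X_i\|\le2b$. Put $r=\sqrt{nv}$, $S_0=0$, $S_i=X_1+\dots+X_i$, and
$$R_i=\sqrt{r^2+\|S_i\|^2},\qquad \Delta_i=R_i-R_{i-1},\qquad U_i=\langle S_{i-1}/R_{i-1},X_i\rangle .$$
Both $|\Delta_i|$ and $|U_i|$ are at most $\|X_i\|\le2b$. From
$$2R_{i-1}\Delta_i\le R_i^2-R_{i-1}^2=2R_{i-1}U_i+\|X_i\|^2$$
and $R_{i-1}\ge r$, we get $\Delta_i-U_i\le\|X_i\|^2/(2r)$.

Let $0<\theta\le1/(2b)$. Convexity of the exponential, and the bound $e^z\le1+z+z^2$ for $|z|\le1$, give
$$e^{\theta\Delta_i}\le e^{\theta U_i}+\theta e^{\theta\Delta_i}(\Delta_i-U_i)\le1+\theta U_i+\theta^2U_i^2+2\theta\|X_i\|^2/r .$$
Given $X_1,\dots,X_{i-1}$, the variable $U_i$ has mean zero and second moment at most $w$. The conditional expectation of $e^{\theta\Delta_i}$ is therefore at most $\exp(\theta^2w+2\theta v/r)$. Iterating, and using $nv=r^2$,
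$$\mathbb E\,e^{\theta(R_n-r)}\le\exp(n\theta^2w+2\theta r).$$
By Markov's inequality, with probability at least $1-e^{-x}$,
$$\|S_n\|\le R_n\le3r+n\theta w+x/\theta .$$
Choose $1/\theta=2b+\sqrt{nw/x}$ and divide by $n$. ∎
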